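# Online learning from Erdős–Rényi side observations alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial online learning with $N$ arms and $T$ rounds in which the played arm reveals nothing, and every other arm reveals its loss with a hidden probability $r_t$. The adversary picks $r_t$ in each round, subject only to $r_t\ge r$. Put $\lambda=Nr$ and $L=\log(T/N)$. Geometric resampling works when $\lambda\ge L/2$, but its bias is of order $e^{-\lambda}$, so for constant $\lambda$ it guarantees only linear regret. We show that signed loss estimates do far better, and we prove matching lower bounds. For $\log^3T\le N\le\sqrt T$, the minimax regret is
$$\Theta\big(Te^{-2\sqrt{\lambda L}}\big)$$
when $\lambda\le L^{1/3}$. For all $\lambda\le L/(4+\pi^2)$ it equals, up to logarithmic factors,
$$T\exp\Big(-2\int_0^{\sqrt\lambda}\sqrt{L-\pi^2s^2}\,ds\Big).$$
The regret of a learner that knows the rates is matched, up to logarithmic factors, at $\lambda=L/\pi^2$, and this is impossible for $\lambda\le0.09L$. Finally, for $N\to\infty$ and $T\ge N^2$, sublinear regret is achievable if and only if $Nr\min\{N,\log T\}\to\infty$.

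## 1 INTRODUCTION

A sequential learner often hears about actions that it did not take. Mannor and Shamir (2011) described such side observations by a graph on the actions, which interpolates between full information and bandit feedback. To turn a side observation into an unbiased loss estimate, one divides it by the probability of receiving it. In a social network or a sensor network this probability is rarely known. It may also change from one round to the next, for the same reasons that the losses do.

Kocák, Neu and Valko (2016) isolated this difficulty. In their model the learner sees its own loss, and every other loss is revealed with an unknown, time-varying probability $r_t$. They estimate the importance weight within a single round, by applying geometric resampling (Neu and Bartók, 2013) to the indicators of the other arms. This gives regret of order $\sqrt{\sum_t(1/r_t)\log N}$, provided that $r_t\ge\log T/(2N-2)$. The condition makes rounds without side observations rare. They ask whether it can be relaxed, and they point to the harder setting in which the learner's own loss may be missing.

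We study that harder setting, where the learner cannot fall back on bandit feedback and everything must come from the side observations. The adversary can now place the losses that matter in the rounds with the lowest rates. If $\lambda=Nr$ is a constant, a constant fraction of those rounds reveal nothing, and linear regret seems unavoidable.

It can in fact be avoided. With $L=\log(T/N)$, our results are as follows.

* **Few observations.** For $\lambda\le L^{1/3}$, the minimax regret is $Te^{-2\sqrt{\lambda L}}$ up to constant factors. It can be $o(T)$ even when almost every round reveals nothing.
* **Polynomial rates.** For $\lambda$ proportional to $L$, the regret exponent varies continuously and follows the distribution function of the semicircle law. For example, let $N=T^{o(1)}$ and $\lambda=0.05\log T$. The minimax exponent is $0.593$ to three decimals, while geometric resampling gives $0.95$.
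* **The logarithmic condition is necessary, with a smaller constant.** Regret $\widetilde{\mathcal O}(\sqrt{T/r})$ is achievable at $\lambda=L/\pi^2\approx0.101L$, and impossible for $\lambda\le 0.09L$.
* **Learnability.** For fixed $N$ and $r$, the limiting regret per round is the reciprocal of a Chebyshev polynomial, up to a factor of two. Together with the bounds above, this gives an exact criterion for sublinear regret.

The first three statements assume $\log^3T\le N\le\sqrt T$. Our bounds do not match in the window $0.072<\lambda/L<0.102$, where the exponents differ by less than $0.01$.

The reason behind the positive results is that a round with a low rate occasionally produces many observations. Over $T$ rounds, counts of order $\log T$ do occur. Giving these counts large weights of both signs compensates for the empty rounds. The best weights solve an extremal problem for entire functions, which we solve up to logarithmic factors in the range stated above.

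Earlier work on feedback graphs does not cover this regime. Alon et al. (2013) treat Erdős–Rényi graphs that are revealed to the learner. Alon et al. (2015) allow missing self-loops when the graph is known or revealed, and we adapt their handling of the arm with the largest weight. Esposito et al. (2022) allow unknown edge probabilities, including those of self-loops, but require them to be fixed over time. Cohen, Hazan and Koren (2016) show that hidden adversarial graphs without self-loops can force linear regret, already with two arms. Our game is also a partial monitoring problem. Finite games of that kind have regret exponent $0$, $1/2$, $2/3$ or $1$ (Bartók et al., 2014), and Lattimore (2022) constructed infinite games with every exponent in $[1/2,1]$. Here the intermediate exponents arise from a standard feedback model, as its parameters scale with $T$.

Several of our tools come from the estimation of unseen species. Signed weights go back to Good and Toulmin (1956). Their power at logarithmic scales was shown by Valiant and Valiant (2011) and by Orlitsky, Suresh and Wu (2016). The closest result is that of Wu and Yang (2019), who estimate a support size of at most $k$ from $\lambda k$ samples with relative error $\exp(-\Theta(\sqrt{\lambda\log k}))$. Our duality argument follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). The latter also use complex analysis to bound such extremal problems. To our knowledge, the regret bounds are new, as are the two constructions that give the exact exponent (Lemmas 4 and 5).

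## 2 PROBLEM DEFINITION

Fix $N\ge3$, a horizon $T$ and a number $r\in(0,1)$, all known to the learner. The environment secretly chooses rates $r_t\in[r,1]$ and loss vectors $\ell_t\in[0,1]^N$. In round $t=1,\dots,T$:

1. The learner draws an arm $I_t\in[N]$ and incurs $\ell_{t,I_t}$.
2. For each $i\ne I_t$, an independent Bernoulli variable $O_{t,i}$ with mean $r_t$ is drawn.
3. The learner sees the pairs $(i,\ell_{t,i})$ with $i\neq I_t$ and $O_{t,i}=1$, and nothing else.

The regret is
$$R_T=\max_{j\in[N]}\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,j}).$$
We write $R_T^*$ for the infimum over learners of the supremum of $R_T$ over environments. Throughout,
$$\lambda=Nr,\qquad L=\log(T/N),\qquad \mathrm{Poi}_x(k)=e^{-x}x^k/k!,$$
and $c,C$ denote positive absolute constants that may change from line to line.

If the rates were known, we would multiply each observed loss by $1/r_t$ and obtain regret $\mathcal O(\sqrt{(T/r)\log N})$. Instead, the weight of arm $i$ must be computed from the indicators of the $N-2$ arms other than $i$ and $I_t$. We call a real-valued, possibly randomized, function $G$ of $N-2$ bits a *multiplier*. It is *$(b,\Gamma)$-good* if, for every $\rho\in[r,1]$, independent Bernoulli$(\rho)$ bits give
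$$|\rho\,\mathbb EG-1|\le b,\qquad \rho\,\mathbb EG^2\le\Gamma,\qquad |G|\le\Gamma .$$

Geometric resampling returns the position of the first one, or $N-1$ if there is none. This multiplier is $((1-r)^{N-1},N)$-good. The next section shows how to reduce its bias.

## 3 ALGORITHM

The algorithm is a variant of Exp3 (Auer et al., 2002) that tolerates negative loss estimates.

> **Algorithm 1.** Input: a $(b,\Gamma)$-good multiplier $G$.
> Set $\eta=\sqrt{\log N/(16\Gamma T)}$ and $\gamma=\min\{1,4\eta\Gamma\}$. For $t=1,\dots,T$:
> 1. Set $p_{t,i}\propto\exp(-\eta\sum_{s<t}\hat\ell_{s,i})$ and $q_{t,i}=(1-\gamma)p_{t,i}+\gamma/N$.
> 2. Draw $I_t\sim q_t$ and set $\hat\ell_{t,I_t}=0$.
> 3. For $i\ne I_t$, let $G_{t,i}$ be the value of $G$ on $(O_{t,j})_{j\notin\{i,I_t\}}$, and set
> $$\hat\ell_{t,i}=O_{t,i}G_{t,i}\ell_{t,i}/(1-q_{t,i}).$$

**Lemma 1.** *Algorithm 1 satisfies $R_T\le bT+8\sqrt{\Gamma T\log N}$.*

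*Proof.* We may assume $4\eta\Gamma\le1$, since otherwise the bound exceeds $T$. Let $\mathbb E_t$ denote expectation given the past. Given $I_t\neq i$, the variables $O_{t,i}$ and $G_{t,i}$ are independent. Hence
$$\mathbb E_t\hat\ell_{t,i}=w_t\ell_{t,i},$$
where $w_t=r_t\mathbb E_t[G_{t,i}\mid I_t\ne i]$ does not depend on $i$ and satisfies $|w_t-1|\le b$. Since $1-q_{t,i}\ge\max\{\gamma,1-p_{t,i}\}/2$, we also have
$$|\hat\ell_{t,i}|\le\frac1{2\eta},\qquad \mathbb E_t\hat\ell_{t,i}^{\,2}\le\frac{2\Gamma}{1-p_{t,i}} .$$

Let $J_t$ maximize $p_{t,i}$. Subtracting $\hat\ell_{t,J_t}$ from every coordinate does not change the weights. The standard analysis of exponential weights, which uses $e^{-x}\le1-x+x^2$ for $x\ge-1$, therefore gives, for every $j$,
$$\sum_t\langle p_t-e_j,\hat\ell_t\rangle\le\frac{\log N}\eta+\eta\sum_t\sum_ip_{t,i}(\hat\ell_{t,i}-\hat\ell_{t,J_t})^2 .$$
The inner sum is at most $2\sum_{i\ne J_t}p_{t,i}\hat\ell_{t,i}^{\,2}+2(1-p_{t,J_t})\hat\ell_{t,J_t}^{\,2}$. As $p_{t,i}\le1/2$ for $i\ne J_t$, its conditional expectation is at most $12\Gamma$.

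Replacing $w_t$ by $1$ costs at most $bT$, and sampling from $q_t$ in place of $p_t$ costs at most $\gamma T$. In total, $R_T\le bT+\log N/\eta+16\eta\Gamma T$. ∎

We build multipliers from entire functions. Say that an entire function $F$ is *$(x_0,b,A)$-admissible* if it is real on the real axis, $F(0)=1$, and
$$|F(x)|\le b\quad(x\ge x_0),\qquad\quad |F(z)|\le Ae^{|z|-\operatorname{Re}z}\quad(z\in\mathbb C).$$
Define real numbers $h_k$ by $e^zF(z)=\sum_{k\ge0}h_kz^k/k!$. Then $h_0=1$ and $F(x)=\sum_kh_k\mathrm{Poi}_x(k)$.

Fix $n\in(0,N-2]$ and draw $S$ from the Poisson law with mean $n$. If $S>N-2$, set $G=0$. Otherwise, let $M$ be the number of ones among the first $S$ bits, and set
$$G=\frac{n\,(1-h_{M+1})}{M+1}.\tag{1}$$

**Lemma 2.** *Let $F$ be $(nr,b,A)$-admissible, and let $\tau=\mathbb P(S>N-2)$. Algorithm 1 with the multiplier (1) satisfies*
$$\frac{R_T}T\le b+4A\sqrt{N\tau}+32A\sqrt{\frac{N\log N}T}.\tag{2}$$

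*Proof.* For $k\ge1$, Cauchy's estimate on the circle $|z|=k$ gives
$$|h_k|\le Ak!\,e^k/k^k\le eA\sqrt k .$$
Since $A\ge F(0)=1$, it follows that $|1-h_k|\le4A\sqrt k$.

For the analysis, extend the input to an infinite Bernoulli$(\rho)$ sequence, and let $\widetilde G$ be given by (1) for every value of $S$. Now $M$ is Poisson with mean $x=n\rho\ge nr$. The identity $x\,\mathrm{Poi}_x(k)/(k+1)=\mathrm{Poi}_x(k+1)$ gives
$$\rho\,\mathbb E\widetilde G=\sum_{k\ge1}(1-h_k)\mathrm{Poi}_x(k)=1-F(x),\qquad \rho\,\mathbb E\widetilde G^2\le16A^2n\,\mathbb E\frac{x}{M+1}\le16A^2N .$$
Also $|\widetilde G|\le4AN$, and $G=\widetilde G\,\mathbb 1\{S\le N-2\}$. By Cauchy–Schwarz, $\rho|\mathbb EG-\mathbb E\widetilde G|\le4A\sqrt{N\tau}$.

Thus $G$ is $(b+4A\sqrt{N\tau},16A^2N)$-good, and Lemma 1 applies. ∎

To state the main result, define
$$\Phi(\lambda,L)=\min_{0<\theta\le\pi/2}\Big(\frac{\theta L}\pi+\pi\lambda\cot\theta\Big).$$
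If $\lambda\ge L/\pi^2$, then $\Phi=L/2$. Otherwise the minimizer satisfies $\sin\theta=\pi\sqrt{\lambda/L}$, and
$$\Phi(\lambda,L)=\frac L\pi(\theta+\sin\theta\cos\theta)=2\int_0^{\sqrt\lambda}\sqrt{L-\pi^2s^2}\,ds\le2\sqrt{\lambda L}.$$

Let $\Phi_1$ be the same minimum taken over $(0,\theta_1]\cup\{\pi/2\}$, where $\theta_1=\arctan(\pi/2)$. Explicitly,
$$\Phi_1(\lambda,L)=\begin{cases}\Phi(\lambda,L),&\lambda\le L/(4+\pi^2),\\[2pt] \min\{L/2,\ \theta_1L/\pi+2\lambda\},&\text{otherwise.}\end{cases}$$
Both functions are concave and nondecreasing in $\lambda$, and take values in $[0,L/2]$. Multiplying $\lambda$ by $1+\mathcal O(1/L)$ therefore changes them by $\mathcal O(1)$.

**Theorem 1.** *Let $T$ exceed an absolute constant, and assume $\log^3T\le N\le\sqrt T$ and $\lambda\le L$.*

*(a) If $\lambda\le L^{1/3}$, then*
$$c\,Te^{-2\sqrt{\lambda L}}\le R_T^*\le C\,Te^{-2\sqrt{\lambda L}}.$$

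*(b) In all cases,*
$$c\,L^{-2}\,Te^{-\Phi_1(\lambda,L)}\le R_T^*\le C\,L^6\,Te^{-\Phi(\lambda,L)}.$$

*The upper bounds are attained by Algorithm 1.*

The two exponents in (b) agree for $\lambda\le L/(4+\pi^2)$ and for $\lambda\ge L/\pi^2$. In the latter range the regret is $\sqrt{T/r}$ up to logarithmic factors, because $Te^{-L/2}=\sqrt{\lambda T/r}$. On the other hand, $\Phi_1<L/2$ whenever
$$\frac\lambda L<\frac{\arctan(2/\pi)}{2\pi}=0.0902\ldots,$$
and for any such fixed ratio the regret is polynomially larger.

Theorem 1 also holds if the played arm reveals its loss with probability $r_t$, like every other arm. The algorithm ignores that observation, and the proof of the lower bound grants it.

When $N$ is fixed and $T$ grows, the number of arms limits how far the learner can extrapolate.

**Theorem 2.** *Let $\beta=1/\cosh\big((N-1)\log\frac{1+\sqrt r}{1-\sqrt r}\big)$. There is a constant $C_{N,r}$ such that, for every $T$,*
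$$\beta T/2\le R_T^*\le\beta T+C_{N,r}\sqrt T .$$

For large $N$ and small $r$, the slope $\beta$ behaves like $e^{-2N\sqrt r}$, whereas the probability of an empty round can be about $e^{-Nr}$.

**Corollary 1.** *Consider any sequence of problems with $N\to\infty$ and $T\ge N^2$. Then $R_T^*/T\to0$ if and only if $Nr\min\{N,\log T\}\to\infty$.*

## 4 PROOF OF THE UPPER BOUNDS IN THEOREM 1

We construct two families of admissible functions. Both rely on the following bound, valid for $\xi\geq0$ and $z\in\mathbb C$:
$$|\cos(2\xi\sqrt z)|\le e^{2\xi|\operatorname{Im}\sqrt z|}\le e^{\xi^2/2+2(\operatorname{Im}\sqrt z)^2}=e^{\xi^2/2+|z|-\operatorname{Re}z}.\tag{3}$$
The first family is the entire analogue of the Chebyshev polynomials.

**Lemma 3.** *For $m,x_0>0$, put $b=1/\cosh(2\sqrt{mx_0})$. The function $F(z)=b\cos\big(2\sqrt{m(z-x_0)}\big)$ is $(x_0,\,b,\,be^{m/2+2x_0})$-admissible.*

*Proof.* Clearly $F(0)=1$ and $|F|\le b$ on $[x_0,\infty)$. For the growth bound, apply (3) at $z-x_0$, and use $|z-x_0|-\operatorname{Re}(z-x_0)\le|z|-\operatorname{Re}z+2x_0$. ∎

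The factor $e^{2x_0}$ is too costly when $\lambda$ is of order $L$. In that range we use a mixture of cosines.

**Lemma 4.** *Let $a\ge1$ and $L>\pi^2a^2$, and write $\Phi=\Phi(a^2,L)$. There is a function that is*
$$\big(a^2(1+3/L)^2,\ \ CL^5e^{-\Phi},\ \ CL^5e^{L/2-\Phi}\big)\text{-admissible.}$$

*Proof.* The mixing weight will be the square of an infinite product. We place its zeros by discretizing a continuous measure, a standard device in the theory of entire functions.

*Step 1: the zeros.* For $s\in[0,a]$ put $c_s=L-\pi^2s^2>0$, and define
$$\nu(u)=\frac1\pi\int_0^a\sqrt{(u-c_s)_+}\,ds .$$
This function vanishes up to $y_0=c_a$ and then increases strictly to infinity. For $u'\ge u$,
$$\nu(u')-\nu(u)\le\frac a\pi\sqrt{u'-u}.\tag{4}$$
For $j\ge1$, define $y_j$ by $\nu(y_j)=j$, and let
$$E(\xi)=\prod_{j\ge1}\big(1-\xi^2/y_j\big).$$
By (4), $y_j\ge(\pi j/a)^2$. Comparison with the products for $\sinh$ and $\sin$ gives
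$$|E(\xi)|\le e^{a|\xi|}\quad(\xi\in\mathbb C),\qquad E(\xi)\ge\frac{\sin a\xi}{a\xi}\quad(0<\xi\le1/a).\tag{5}$$

*Step 2: the size of $E$ on the real line.* Fix $y=\xi^2>0$ and let $\varphi(u)=\log|1-y/u|$. The measure $d\nu$ is the image of $\pi^{-1}ds\,dv$ on $[0,a]\times[0,\infty)$ under the map $(s,v)\mapsto c_s+v^2$. For real $\alpha$ and $\alpha'>0$ we have the elementary integral
$$\int_0^\infty\log\frac{|v^2+\alpha|}{v^2+\alpha'}\,dv=\pi\big(\sqrt{\alpha_+}-\sqrt{\alpha'}\big).$$
Therefore
$$2\int\varphi\,d\nu=2\int_0^a\sqrt{(L-y-\pi^2s^2)_+}\,ds-\Phi\le\frac{(L-y)_+}2-\Phi,\tag{6}$$
where the inequality comes from extending the integral to $s\in[0,\infty)$.

Choose $k\geq0$ with $y\in[y_k,y_{k+1})$, taking $k=0$ if $y<y_0$. The function $\varphi$ decreases on $(0,y)$ and increases on $(y,\infty)$, and each interval $[y_j,y_{j+1}]$ has $\nu$-mass one. Hence
$$\varphi(y_j)\le\int_{y_{j-1}}^{y_j}\varphi\,d\nu\quad(1\le j\le k),\qquad \varphi(y_j)\le\int_{y_j}^{y_{j+1}}\varphi\,d\nu\quad(j>k).$$
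These integrals cover every interval except $[y_k,y_{k+1}]$. Summing them, and using $-\varphi(u)\le\log(1+y/|u-y|)$, we get
$$\log|E(\xi)|\le\int\varphi\,d\nu+\int_{y_k}^{y_{k+1}}\log\Big(1+\frac y{|u-y|}\Big)d\nu(u).$$
By (4), the set $\{u:|u-y|\le d\}$ has $\nu$-mass at most $a\sqrt d$. So the last integral is at most
$$\int_0^1\log(1+a^2y/v^2)\,dv\le\log(1+a^2y)+2 .$$
Together with (6), this shows that for all real $\xi$,
$$E(\xi)^2\le e^4(1+a^2\xi^2)^2\exp\Big(\frac{(L-\xi^2)_+}2-\Phi\Big).\tag{7}$$

*Step 3: the mixture.* Let $\varepsilon=a/L$ and
$$W(\xi)=E(\xi)^2\Big(\frac{\sin\varepsilon\xi}{\varepsilon\xi}\Big)^6,\qquad Z=\int_0^{\sqrt L}W(\xi)\,d\xi,\qquad F(z)=\frac1Z\int_0^{\sqrt L}W(\xi)\cos(2\xi\sqrt z)\,d\xi .$$
The weight $W$ is nonnegative on the real line, and (5) gives $Z\ge(\sin1)^8/a\ge1/(4a)$. The function $F$ is entire and real on the real axis, and $F(0)=1$. By (3), (7) and $a^2\le L$,
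$$|F(z)|\le4a\sqrt L\,e^4(1+a^2L)^2e^{L/2-\Phi}e^{|z|-\operatorname{Re}z}\le CL^5e^{L/2-\Phi}e^{|z|-\operatorname{Re}z}.$$

By (5) and (7), $W$ is an even entire function of exponential type at most $2a+6\varepsilon$, and it is bounded and integrable on the real line. The Paley–Wiener theorem says that its Fourier transform vanishes at frequencies of modulus at least $2a+6\varepsilon$. So for $\sqrt x\ge a+3\varepsilon=a(1+3/L)$,
$$\int_0^\infty W(\xi)\cos(2\xi\sqrt x)\,d\xi=0 .$$
For these $x$, it follows from (7) and the substitution $v=\varepsilon\xi$ that
$$|F(x)|\le\frac1Z\int_{\sqrt L}^\infty W(\xi)\,d\xi\le\frac{4a\,e^{4-\Phi}}{\varepsilon}\int_0^\infty(1+L^2v^2)^2\min\{1,v^{-6}\}\,dv\le CL^5e^{-\Phi}.\qquad∎$$

We now prove the upper bounds. Take $n=N-2-\sqrt{2N\log T}$. The Poisson tail bound
$$\mathbb P(S\ge n+u)\le\exp\Big(-\frac{u^2}{2(n+u)}\Big)\tag{8}$$
gives $\tau\le1/T$. The assumptions on $N$ give $\log N\le L$ and $\lambda(1-2/L)\le nr\le\lambda$. Thus (2) becomes
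$$R_T/T\le b+36A\sqrt L\,e^{-L/2}.\tag{9}$$

*Part (a).* Use Lemma 3 with $x_0=nr$ and $m=L-4\lambda-\log L$. Then $A\sqrt L\,e^{-L/2}\le b$, so
$$R_T\le37bT\le74\,Te^{-2\sqrt{mx_0}}.$$
Since $\lambda\le L^{1/3}$,
$$\sqrt{mx_0}\ge\sqrt{\lambda L}-\sqrt{\lambda/L}\,(4\lambda+\log L+2)\ge\sqrt{\lambda L}-C .$$

*Part (b).* If $\lambda\le L^{1/3}$, the bound follows from part (a), because $\Phi\le2\sqrt{\lambda L}$. Otherwise, use Lemma 4 with
$$a^2=\frac{\min\{nr,L/\pi^2\}}{(1+3/L)^2}.$$
Then $a\ge1$ and $a^2\ge(1-8/L)\min\{\lambda,L/\pi^2\}$, so $\Phi(a^2,L)\ge\Phi(\lambda,L)-4$. Substituting into (9) completes the proof. ∎

## 5 PROOF OF THE LOWER BOUNDS IN THEOREM 1

We first show that no entire function does substantially better than those of Section 4. We then use duality to turn this fact into a lower bound against every learner.

**Lemma 5.** *Let $x_0>0$ and $\Lambda\ge(4+\pi^2)x_0$, and define $\theta\in(0,\theta_1]$ by $\sin\theta=\pi\sqrt{x_0/\Lambda}$. Let $F$ be entire with $F(0)=1$. Suppose that $|F|\le b$ on $[x_0,\infty)$ and that*
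$$|F(z)|\le A(2+|z|)^{3/2}e^{|z|-\operatorname{Re}z}\qquad\text{for }|z|\ge x_0 .$$
*Then*
$$1\le9\,e^{\pi x_0\cot\theta}\;b^{1-2\theta/\pi}\,\big(A(2+\Lambda)^{3/2}\big)^{2\theta/\pi}.$$

*Proof.* On the strip $0\le\operatorname{Re}\zeta\le\pi/2$, define
$$z(\zeta)=\zeta^2\Big(\frac{x_0}{\sin^2\zeta}-\frac\Lambda{\pi^2}\Big),\qquad Q(\zeta)=\frac{2\Lambda\zeta}\pi-\pi x_0\Big(\frac\zeta{\sin^2\zeta}-\cot\zeta\Big),$$
and
$$\Psi(\zeta)=\frac{F(z(\zeta))\,e^{-Q(\zeta)}}{(1+\zeta)^3}.$$
The singularities at $\zeta=0$ are removable, so $\Psi$ is holomorphic on the closed strip. Also $\log|\Psi(\zeta)|=\mathcal O(1+|\zeta|^2)$ from above. By the Phragmén–Lindelöf principle, the three-lines theorem applies to $\Psi$.

*The left boundary.* For $\zeta=it$, the number $Q(\zeta)$ is purely imaginary, and
$$z(it)=\frac{x_0t^2}{\sinh^2t}+\frac{\Lambda t^2}{\pi^2}\ge x_0(1-t^2)+x_0t^2=x_0 .$$
Here we used $t^2/\sinh^2t\ge1/\cosh^2t\ge1-t^2$. Hence $|\Psi|\le b$ on this line.

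*The right boundary.* For $\zeta=\pi/2+it$, put $D=\Lambda-\pi^2x_0/\cosh^2t$, so that $4x_0\le D\le\Lambda$. Since $\sin\zeta=\cosh t$ and $\cot\zeta=-i\tanh t$, we have $z=-D\zeta^2/\pi^2$, and
$$|z|\ge\frac D4\ge x_0,\qquad |z|-\operatorname{Re}z=\frac{2D(\operatorname{Re}\zeta)^2}{\pi^2}=\frac D2,\qquad \operatorname{Re}Q=\frac\Lambda2+\frac D2 .$$
Moreover, $2+|z|\le(2+\Lambda)|1+\zeta|^2$. Hence $|\Psi|\le A(2+\Lambda)^{3/2}e^{-\Lambda/2}$ on this line.

*The interior point.* At $\zeta=\theta$ we have $z=0$ and $Q=\Lambda\theta/\pi+\pi x_0\cot\theta$. The three-lines theorem gives
$$\frac{e^{-\Lambda\theta/\pi-\pi x_0\cot\theta}}{(1+\theta)^3}\le b^{1-2\theta/\pi}\big(A(2+\Lambda)^{3/2}e^{-\Lambda/2}\big)^{2\theta/\pi}.$$
The factors $e^{-\Lambda\theta/\pi}$ cancel, and $(1+\theta_1)^3<9$. ∎

The next two lemmas hold for all $N\ge3$, $T\ge N^2$ and $r\in(0,1)$. Put
$$\lambda_1=-N\log(1-r).$$
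Let $m_0$ be the probability measure on $[\lambda_1,\infty)$ with density $(1+x-\lambda_1)^{-2}$, and let $\omega_k=\int\mathrm{Poi}_x(k)\,dm_0(x)$. For $x\in[\rho,\rho+1]$ we have $\mathrm{Poi}_x(k)\ge\mathrm{Poi}_\rho(k)/e$. Therefore
$$\omega_k\ge\frac{\mathrm{Poi}_\rho(k)}{e\,(2+\rho-\lambda_1)^2}\qquad\text{for every }\rho\ge\lambda_1 .\tag{10}$$

Let $\mathcal M$ be the set of finitely supported signed measures on $[\lambda_1,\infty)$ with total variation $\|\mu\|\le1$. For $\mu\in\mathcal M$, write $\mu(1)$ for its total mass, and define
$$s_k(\mu)=\int\mathrm{Poi}_x(k)\,d\mu(x),\qquad \mathcal I(\mu)=\sum_{k\ge1}\frac{k\,s_k(\mu)^2}{\omega_k}.$$

**Lemma 6.** *If some $\mu\in\mathcal M$ has $\mu(1)=\delta>0$ and $\mathcal I(\mu)\le N/T$, then $R_T^*\ge\delta T/40$.*

*Proof.* Define the probability measure $m=\frac12\big(|\mu|+(2-\|\mu\|)m_0\big)$ and the function $\sigma=\frac18\,d\mu/dm$. Then $m\ge m_0/2$, $|\sigma|\le1/4$ and $\int\sigma\,dm=\delta/8$.

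We use two random environments, indexed by a sign $\pm$. In each round, independently, draw $x\sim m$ and set $r_t=1-e^{-x/N}\ge r$. The loss of arm 1 is Bernoulli with mean $1/2\pm\sigma(x)$. All other losses equal $1/2$.

We give the learner more than its actual feedback. It sees independent Poisson counts $K_1,\dots,K_N$ with mean $x/N$, and it sees $\ell_{t,1}$ if $K_1\ge1$. It recovers its actual feedback by setting $O_{t,i}=\mathbb 1\{K_i\ge1\}$. These richer observations are i.i.d. across rounds and do not depend on the learner's actions.

The counts have the same law under both signs. Their sum equals $k$ with probability $m_k=\int\mathrm{Poi}_x(k)\,dm\ge\omega_k/2$. Given that the sum is $k$, the counts are independent of $x$, and $K_1\ge1$ has probability at most $k/N$. Given the counts, $\ell_{t,1}$ is Bernoulli with mean $1/2\pm u_k$, where $u_k=s_k(\mu)/(8m_k)\in[-1/4,1/4]$.

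The relative entropy between these two Bernoulli laws is at most $4u_k^2/(1/4-u_k^2)\le64u_k^2/3$. So the relative entropy of the observations over all $T$ rounds is at most
$$T\sum_{k\ge1}m_k\cdot\frac kN\cdot\frac{s_k(\mu)^2}{3m_k^2}\le\frac{2T}{3N}\,\mathcal I(\mu)\le\frac23 .$$
By Pinsker's inequality, the two laws of the action sequence are within total variation distance $1/\sqrt3$.

Under the sign $+$, each play of arm 1 costs $\delta/8$ in expected regret. Under the sign $-$, each play of another arm costs the same amount. The two regrets therefore sum to at least $(1-1/\sqrt3)\,\delta T/8$, and one of them is at least $\delta T/40$. Some fixed realization of the rates and losses has at least this regret. ∎

As a first application, take $\mu$ to be a point mass of size $\delta$ at $\lambda_1$. By (10), $\mathcal I(\mu)\le4e\lambda_1\delta^2$. Hence
$$R_T^*\ge\frac T{40}\min\Big\{1,\frac{e^{-L/2}}{\sqrt{4e\lambda_1}}\Big\}.\tag{11}$$

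**Lemma 7.** *Let $\Lambda=\max\{L,(4+\pi^2)\lambda_1\}$, and define $\theta\in(0,\theta_1]$ by $\sin\theta=\pi\sqrt{\lambda_1/\Lambda}$. Put*
$$\delta=\frac1{28}(2+\Lambda)^{-3\theta/\pi}\exp\Big(-\frac{\theta L}\pi-\pi\lambda_1\cot\theta\Big).$$
*If $\delta\ge e^{-L/2}$, then $R_T^*\ge\delta T/40$.*

*Proof.* Consider the Hilbert space of real sequences $g=(g_k)_{k\ge1}$ with norm $\|g\|^2=\sum_k\omega_kg_k^2/k$. To each $g$ associate
$$F_g(z)=1-e^{-z}\sum_{k\ge1}g_kz^k/k! .$$
For $\rho\ge\lambda_1$, Cauchy–Schwarz and (10) give
$$\sum_k|g_k|\,\mathrm{Poi}_\rho(k)\le\|g\|\Big(\sum_k\frac{k\,\mathrm{Poi}_\rho(k)^2}{\omega_k}\Big)^{1/2}\le2\|g\|(2+\rho)^{3/2}.\tag{12}$$
So $F_g$ is entire with $F_g(0)=1$. For each $x\geq\lambda_1$, the map $g\mapsto F_g(x)$ is affine and weakly continuous.

Let $B=\delta e^{L/2}\ge1$ and suppose $\|g\|\le B$. By (12), $F_g$ satisfies the growth condition of Lemma 5 with $x_0=\lambda_1$ and $A=3B$. If $|F_g|\le2\delta$ held on $[\lambda_1,\infty)$, that lemma would give
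$$1\le27\,\delta\,(2+\Lambda)^{3\theta/\pi}\exp\Big(\frac{\theta L}\pi+\pi\lambda_1\cot\theta\Big)=\frac{27}{28},$$
which is false. Consequently,
$$\inf_{\|g\|\le B}\ \sup_{\mu\in\mathcal M}\int F_g\,d\mu\ge2\delta .$$

We now use the minimax theorem of Fan (1953). It allows the infimum and supremum to be exchanged when both sets are convex, the first is compact, and the payoff is convex and continuous in the first argument and concave in the second. The ball is weakly compact, so the theorem applies. Since $\int F_g\,d\mu=\mu(1)-\sum_kg_ks_k(\mu)$, we obtain
$$\sup_{\mu\in\mathcal M}\Big(\mu(1)-B\sqrt{\mathcal I(\mu)}\Big)\ge2\delta .$$

Choose $\mu$ for which the bracket is at least $\delta$, and multiply it by $\delta/\mu(1)\le1$. The resulting measure lies in $\mathcal M$, has mass $\delta$, and satisfies $\mathcal I\le\delta^2/B^2=N/T$. Lemma 6 finishes the proof. ∎

We now prove the lower bounds of Theorem 1. Its assumptions give $r\le L^{-2}$, so $\lambda\le\lambda_1\le\lambda(1+L^{-2})$. The angle in Lemma 7 minimizes $\theta L/\pi+\pi\lambda_1\cot\theta$ over $(0,\theta_1]$.

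*Part (a).* Here $\Lambda=L$ and $\theta=\mathcal O(L^{-1/3})$, so $(2+\Lambda)^{3\theta/\pi}$ is bounded. Also
$$\Phi(\lambda_1,L)\le2\sqrt{\lambda_1L}\le2\sqrt{\lambda L}+C .$$
Thus $\delta\ge ce^{-2\sqrt{\lambda L}}\ge e^{-L/2}$, and Lemma 7 gives the claim.

*Part (b).* Lemma 7 and (11) together give
$$R_T^*\ge cL^{-1/2}\,T\max\{\delta,e^{-L/2}\}.$$
Since $\Lambda\le CL$ and $3\theta/\pi<1$, the maximum is at least $cL^{-1}e^{-\Phi_1(\lambda_1,L)}$. Finally, $\Phi_1(\lambda_1,L)\le\Phi_1(\lambda,L)+1$. ∎

## 6 PROOFS OF THEOREM 2 AND COROLLARY 1

*Proof of Theorem 2.* Let $d=N-1$, let $\mathrm{Ch}_d$ be the Chebyshev polynomial of degree $d$, and put
$$P(x)=\beta\,\mathrm{Ch}_d\Big(\frac{1+r-2x}{1-r}\Big).$$
Then $P(0)=1$ and $|P|\le\beta$ on $[r,1]$. There are points $r=x_0<\dots<x_d=1$ with $P(x_j)=(-1)^j\beta$.

*Upper bound.* The polynomial $(1-P(x))/x$ has degree $N-2$, so it can be written as
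$$\sum_k\kappa_k\binom{N-2}kx^k(1-x)^{N-2-k}.$$
Let $G=\kappa_k$ when the input has $k$ ones. Then $\rho\,\mathbb EG=1-P(\rho)$. Hence $G$ is $(\beta,\Gamma)$-good with $\Gamma=\max\{1,\max_k\kappa_k^2\}$, and Lemma 1 applies.

*Lower bound.* By Lagrange interpolation, every polynomial $U$ of degree at most $d$ satisfies
$$U(0)=\sum_j\alpha_jU(x_j),\qquad \alpha_j=\prod_{i\ne j}\frac{x_i}{x_i-x_j}.$$
The sign of $\alpha_j$ is $(-1)^j$. Taking $U=P$ shows that $\beta\sum_j|\alpha_j|=1$.

In each round, independently, set $(r_t,\sigma_t)=(x_j,(-1)^j)$ with probability $\beta|\alpha_j|$. Then
$$\mathbb E[\sigma_tU(r_t)]=\beta U(0)\tag{13}$$
for all such $U$. Define two environments by $\ell_{t,1}=(1\pm\sigma_t)/2$ and $\ell_{t,2}=1-\ell_{t,1}$, with all other losses equal to $1/2$.

Whichever arm is played, a given set of $k\ge1$ other arms is the observed set with probability $r_t^k(1-r_t)^{d-k}$. This polynomial vanishes at zero. By (13), $\sigma_t$ is therefore a fair sign conditionally on any nonempty observed set. It follows that the feedback has the same law in both environments.

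The learner's expected loss per round, averaged over the two environments, is thus $1/2$. By (13) with $U=1$, the best arm in each environment has expected loss $(1-\beta)/2$. ∎

*Proof of Corollary 1.* Note that $L\to\infty$ and $\frac12\log T\le L\le\log T$.

Suppose the condition fails. Along a subsequence, either $N^2r$ or $Nr\log T$ is bounded. In the first case, $\beta$ in Theorem 2 is bounded away from zero. In the second case, $\lambda_1L$ is bounded. Then $\Lambda=L$ eventually and $\theta=\mathcal O(1/L)$, so $\delta$ in Lemma 7 is bounded away from zero. In both cases the regret is linear.

Suppose the condition holds. We may replace $r$ by $\min\{r,1/N\}$, which preserves the condition and only strengthens the adversary. Take $n=(N-2)/2$, and use Lemma 3 with $x_0=nr$ and $m=\min\{N,L\}/10$. Then
$$b\le2e^{-2\sqrt{mnr}}\to0,\qquad A\le e^{m/2+1},\qquad \tau\le e^{-(N-2)/8},$$
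where the last bound is (8). Since $N\log N/T\le Le^{-L}$, all three terms in (2) tend to zero. ∎

## 7 CONCLUSION & FUTURE WORK

We have determined how much can be learned from Erdős–Rényi side observations whose rate is hidden and adversarial. Empty rounds do not prevent learning: the regret becomes sublinear once $Nr$ is large compared with $1/\min\{N,\log T\}$. A logarithmic number of expected observations per round is nevertheless necessary to match a learner that knows the rates. Below that level, the regret is governed by the semicircle integral $\Phi$.

The lower bounds depend on the learner's own loss not being guaranteed. They do not apply to the original model of Kocák, Neu and Valko (2016), in which Exp3 is always available.

The main gap is the window $1/(4+\pi^2)<\lambda/L<1/\pi^2$, where $\Phi_1-\Phi<0.01L$ but the bounds differ. The proof of Lemma 5 needs $\Lambda\ge(4+\pi^2)x_0$ only to keep the right boundary outside the disc $|z|<x_0$. For functions that obey the growth bound in the whole plane, the same proof works for every $\Lambda>\pi^2x_0$, with a different constant. So Lemma 2 cannot give an exponent better than $\Phi$. Any improvement in the window would have to use larger weights on counts below $\lambda$, which are rare at every permitted rate.

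Two further questions remain. One is the exact exponent when $N$ is comparable to $\log T$, between the regimes of Theorems 1 and 2. The other is the cost of not knowing the lower bound $r$, on which our weights depend.

## References

Alon, N., Cesa-Bianchi, N., Dekel, O., and Koren, T. (2015). Online learning with feedback graphs: Beyond bandits. In *COLT*.

Alon, N., Cesa-Bianchi, N., Gentile, C., and Mansour, Y. (2013). From bandits to experts: A tale of domination and independence. In *NeurIPS*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77.

Bartók, G., Foster, D. P., Pál, D., Rakhlin, A., and Szepesvári, Cs. (2014). Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4):967–997.

Cohen, A., Hazan, T., and Koren, T. (2016). Online learning with feedback graphs without the graphs. In *ICML*. arXiv:1605.07018.

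Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*, 19(2):633–667.

Esposito, E., Fusco, F., van der Hoeven, D., and Cesa-Bianchi, N. (2022). Learning on the edge: Online learning with stochastic feedback graphs. In *NeurIPS*. arXiv:2210.04229.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39(1):42–47.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43:45–63.

Kocák, T., Neu, G., and Valko, M. (2016). Online learning with Erdős–Rényi side-observation graphs. In *UAI*. arXiv:2604.25271.

Lattimore, T. (2022). Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. In *COLT*.

Mannor, S. and Shamir, O. (2011). From bandits to experts: On the value of side-observations. In *NeurIPS*.

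Neu, G. and Bartók, G. (2013). An efficient algorithm for learning with semi-bandit feedback. In *ALT*.

Orlitsky, A., Suresh, A. T., and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 113(47):13283–13288.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Valiant, G. and Valiant, P. (2011). Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2):857–883.
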